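# Universal Uniqueness and Primal–Dual Error Bounds in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing $\varphi(x)+\langle f,x\rangle$ subject to $Ax=b$, where $\varphi$ is a closed proper convex function and $A$ is $m\times n$ with $1\le m<n$. For conic programs, almost every $A$ is known to give a zero duality gap for *all* $(b,f)$. We show that a generic $A$ also controls the solutions. For every $\varphi$ and almost every $A$, and for all $(b,f)$ admitting a primal–dual solution, the minimizer is unique or the Lagrange multiplier is unique. The full-rank matrices for which some $(b,f)$ gives solution sets of dimensions at least $p\ge1$ and $q\ge1$ form a set of codimension at least $pq$.

This alternative has a quantitative form. Suppose that $\varphi$ is semialgebraic, or more generally definable in an o-minimal structure. For almost every $A$, uniformly in $(b,f)$, bounded approximate solutions with residual $\varepsilon$ satisfy
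$$(\text{primal error})\times(\text{dual error})=O(\sqrt\varepsilon).$$
One of the two errors is therefore $O(\varepsilon^{1/4})$ in every dimension, without a constraint qualification or strict complementarity. For arbitrary $\varphi$ the exponent is $1/(n+2)$, up to a logarithmic factor. Both exponents and the codimension are best possible.

**Keywords.** Convex optimization, universal duality, uniqueness, error bound, generic property.

## 1 Introduction and background

An algorithm for convex optimization usually stops when the residual $\varepsilon$ of the optimality conditions is small. Outside linear programming, this may say little about the distance to a solution. For semidefinite systems of order $d$ that distance can be as large as $\varepsilon^{1/2^{d-1}}$ [16], and large discrepancies occur in computations with small matrices [13]. For the exponential cone there may be no Hölder bound at all [11].

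Good behavior is known for typical data. Nondegeneracy and strict complementarity hold for almost all conic programs [1, 14], and almost every linear objective grows quadratically on a compact semialgebraic convex set [2]. A generic exponent $1/2$ for certain conic feasibility problems is obtained in [17]. Often, however, the constraint matrix $A$ is fixed while the right-hand side $b$ and objective $f$ range over all values. Degenerate instances then cannot be avoided, and results about almost all $(b,f)$ do not cover them.

Schurr, Tits and O'Leary [15] proposed studying what $A$ alone guarantees. They characterized *universal duality*, the absence of a duality gap for every $(b,f)$, and proved that it holds for almost every $A$. They interpreted this as generic well-posedness. Their result concerns optimal values, and it leaves open whether a generic $A$ makes the *solutions* unique or stable for all data.

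For the primal problem alone the answer is no, since in a conic program with $f=0$ every feasible point is optimal. The same objection applies to the dual. We prove that the two problems never fail together. Each of the following statements holds for almost every $A$, simultaneously for all $(b,f)$.

1. For any closed proper convex $\varphi$, if a primal–dual solution exists, then its primal part or its dual part is unique (Theorem 4.3). We call this *universal uniqueness*.
2. For any such $\varphi$, two bounded approximate solutions with residual $\varepsilon$ agree to within $\varepsilon^{1/(n+2)}$, up to a logarithmic factor, in their primal parts or in their dual parts (Theorem 4.4).
3. For definable $\varphi$, the exponent improves to $1/4$. Moreover, bounded solutions for data at distance $\delta$ differ by $O(\delta^{1/3})$ on at least one side (Corollary 5.2). This covers semidefinite, second-order, exponential and power cone programs.

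The constants depend on $\varphi$, $A$ and the bound on the solutions. Which side is the good one depends on the data. None of the three exponents can be increased. For definable $\varphi$ we also treat structured matrices. For instance, a single generic entry $A_{ij}$ forces $x_j$ or the multiplier $y_i$ to be unique.

The closest earlier results are in convex geometry. Ewald, Larman and Rogers [5] and Zalgaller [19] bounded the set of directions of flat pieces in the boundary of a convex body, and [15] rests on this work. Fu, Pokorný and Rataj [6] bounded the set of pairs formed by the direction of a boundary segment and a supporting normal. We need a two-sided statement, about a segment of points together with a segment of common subgradients. For cones, our first result reduces to the genericness theorem of [15] when $(b,f)=(0,0)$, and to the classical sharpness of almost all shadow boundaries when $f=0$.

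Section 2 fixes notation, and Section 3 relates universal uniqueness to universal duality. Section 4 treats arbitrary convex functions and Section 5 definable ones. Section 6 gives explicit criteria for linear and semidefinite programs. Section 7 applies the results to zero-sum games, and Section 8 concludes. A covering lemma is proved in the appendix.

## 2 Notation and preliminaries

Throughout, $1\le m<n$ and $\ell=n-m$. We write $\mathbb B$ for the closed Euclidean unit ball, $E^\circ$ for the polar of a set $E$, and $\mathcal N(A)$ and $A^*$ for the nullspace and adjoint of $A$. Ellipsoids are solid and centered at the origin. The letter $c$ denotes positive constants that depend only on $n$ and may change from line to line. A cone is *full* if it is closed, convex, solid and pointed.

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, with conjugate $\varphi^*$. We study the dual pair
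$$\inf_x\ \{\varphi(x)+\langle f,x\rangle \mid Ax=b\},\qquad \sup_{y,s}\ \{\langle b,y\rangle-\varphi^*(-s)\mid A^*y+s=f\}.\tag{1}$$
When $\varphi$ is the indicator function $\iota_K$ of a closed convex cone, these are the standard conic programs with $x\in K$ and $s\in K^*$. At feasible points the two objectives differ by
$$G(x,s)=\varphi(x)+\varphi^*(-s)+\langle x,s\rangle .$$
The function $G$ is nonnegative and convex in each argument, and
$$G(x,s')+G(x',s)=G(x,s)+G(x',s')-\langle x-x',s-s'\rangle.\tag{2}$$

A triple $z=(x,y,s)$ is *$R$-bounded* if $\|x\|,\|y\|,\|s\|\le R$. It is an *$\varepsilon$-solution* for $(b,f)$ if
$$\|Ax-b\|\le\varepsilon,\qquad \|A^*y+s-f\|\le\varepsilon,\qquad G(x,s)\le\varepsilon .$$
A *solution* is a $0$-solution. For $R\ge1$, replacing $\varphi$ by $R^{-2}\varphi(R\,\cdot)$ and dividing triples and data by $R$ turns $R$-bounded $\varepsilon$-solutions into $1$-bounded $\varepsilon$-solutions. We call this *rescaling*.

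For two triples $z_0,z_1$, write $(\Delta x,\Delta y,\Delta s)=z_1-z_0$ and
$$d_A(z_0,z_1)=G(x_0,s_0)+G(x_1,s_1)+\|\Delta x\|\,\|A^*\Delta y+\Delta s\|+\|\Delta y\|\,\|A\Delta x\| .$$
If both are $R$-bounded $\varepsilon$-solutions for the same data, then
$$d_A(z_0,z_1)\le(2+8R)\varepsilon.\tag{3}$$

A *$\mu$-rectangle* $(x,s;u,w)$ is a product of possibly degenerate segments $[x-u,x+u]\times[s-w,s+w]$ on which $G\le\mu$. Its *center* is $(x,s)$.

**Lemma 2.1.** (a) *Any two $\mu$-rectangles $(x,s;u,w)$ and $(x',s';u',w')$ satisfy*
$$|\langle u,w'\rangle|\le2\mu-\langle x-x',s-s'\rangle .$$
(b) *If $d_A(z_0,z_1)\le\mu$, then $[x_0,x_1]\times[s_0,s_1]$ is a $\mu$-rectangle.*

*Proof.* (a) Let $\sigma=\pm1$. Apply (2) and $G\ge0$ to the points $(x+u,s)$ and $(x',s'+\sigma w')$, and then to $(x-u,s)$ and $(x',s'-\sigma w')$. Averaging gives $\langle x-x',s-s'\rangle-\sigma\langle u,w'\rangle\le2\mu$.

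(b) We have $\langle\Delta x,\Delta s\rangle=\langle\Delta x,A^*\Delta y+\Delta s\rangle-\langle A\Delta x,\Delta y\rangle$. Hence (2) gives $G\le\mu$ at all four corners. Convexity in each argument completes the proof. ∎

## 3 Universal uniqueness in convex optimization

Let $X(b,f)$ and $Y(b,f)$ be the sets of $x$-components and $y$-components of solutions. If a solution exists, these are the convex optimal sets of the two problems in (1), and any element of one combines with any element of the other to give a solution.

**Definition 3.1.** *Universal uniqueness holds for $(A,\varphi)$ if, for every $(b,f)$, at least one of $X(b,f)$ and $Y(b,f)$ has at most one element.*

For a full cone $K$, universal duality for $(A,K)$ means that the two optimal values in (1), with $\varphi=\iota_K$, agree as extended real numbers for every $(b,f)$.

**Proposition 3.2.** *Let $K$ be a full cone and $\varphi=\iota_K$. Universal duality holds for $(A,K)$ if and only if $X(0,0)$ or $Y(0,0)$ is a singleton. In particular, universal uniqueness implies universal duality.*

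*Proof.* We have $X(0,0)=\mathcal N(A)\cap K$ and $Y(0,0)=\{y\mid -A^*y\in K^*\}$. By [15, Theorem 3.8 and the proof of Lemma 3.4], universal duality holds exactly when one of these cones is $\{0\}$. ∎

The unique side cannot be named in advance. For a full cone $K$ and any $A$, the set $X(Ae,0)$ is infinite when $e\in\operatorname{int}K$, and $Y(0,f)$ is infinite when $f\in\operatorname{int}K^*$.

## 4 Generic properties of universal uniqueness

We use two lemmas. The first, proved in the appendix, places the sides of all $\mu$-rectangles in a controlled family of pairs of polar ellipsoids.

**Lemma 4.1.** *For every $\varphi$ and every $\mu\in(0,1]$ there is a finite family $\mathcal E_\mu$ of ellipsoids $E$, with semi-axes $a_1(E)\ge\dots\ge a_n(E)$, such that:*

(a) *for each $(x,s)$ there is $E\in\mathcal E_\mu$ such that every $\mu$-rectangle $(x,s;u,w)$ contained in $\mathbb B\times\mathbb B$ has $u\in cE$ and $w\in c\mu E^\circ$;*

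(b) *$\mu/c\le a_j(E)\le1$ for all $E$ and $j$;*

(c) *$\sum_{E\in\mathcal E_\mu}V(E)\le c$, where $V(E)=\prod_{j=1}^n\big(a_j(E)+\mu/a_j(E)\big)$.*

The second lemma bounds the measure of the subspaces compatible with one such pair. For $Z\in\mathbb R^{m\times\ell}$ put
$$L_Z=\{(\xi,Z\xi)\mid\xi\in\mathbb R^\ell\},\qquad L_Z^\perp=\{(-Z^T\eta,\eta)\mid\eta\in\mathbb R^m\}.$$
Let $v_k(S)$ be the product of the $k$ largest semi-axes of an ellipsoid $S$.

**Lemma 4.2.** *Let $1\le p\le\ell$, $1\le q\le m$ and $k=m+p-q$. Let $S,T$ be ellipsoids with $|\langle u,w\rangle|\le\theta$ on $S\times T$. Let $\Omega_{p,q}(S,T)$ be the set of $Z\in[-2,2]^{m\times\ell}$ for which $S$ contains the unit ball of a $p$-dimensional subspace of $L_Z$ and $T$ contains the unit ball of a $q$-dimensional subspace of $L_Z^\perp$. Then*
$$\operatorname{vol}\Omega_{p,q}(S,T)\le c\,\theta^{pq}\,v_k(S)\,v_{n-k}(T).$$

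*Proof.* By choosing a minor of largest modulus, we obtain a basis $u_j=(\xi_j,Z\xi_j)$ of the first subspace such that $[\xi_1\cdots\xi_p]$ has entries in $[-1,1]$ and $p$ of its rows form the identity. Choose a basis $w_i=(-Z^T\eta_i,\eta_i)$ of the second subspace in the same way. Then $u_j\in cS$ and $w_i\in cT$. There are finitely many choices of rows. After permuting coordinates, it suffices to bound the compact set of those $Z$ that admit such vectors with the identity rows first.

Partition $Z$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$, with $Z_{11}$ of size $q\times p$. Split $v\in\mathbb R^n$ into parts $v^1,\dots,v^4$ of sizes $p,\ \ell-p,\ q,\ m-q$. Fix a value of $Z_{22}$ that occurs.

The linear map $v\mapsto(v^1,v^4-Z_{22}v^2)\in\mathbb R^k$ has norm at most $c$ and sends $u_j$ to $(e_j,Z_{21}e_j)$. The image $S'$ of $cS$ has volume at most $c\,v_k(S)$. The first column of $Z_{21}$ lies in $D=\{\zeta\mid(e_1,\zeta)\in S'\}$. The convex set $S'$ contains $0$, the set $\{e_1\}\times D$, and points $(e_j,\zeta_j)$ for $2\le j\le p$. Their convex hull has volume $\operatorname{vol}(D)\,(m-q)!/k!$. Thus $\operatorname{vol}D\le c\,v_k(S)$. (A point has volume one in dimension zero.)

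The same argument, with the map $v\mapsto(v^3,-v^2-Z_{22}^Tv^4)\in\mathbb R^{n-k}$, confines the first row of $Z_{12}$ to a set of volume at most $c\,v_{n-k}(T)$. The remaining entries of $Z_{12}$ and $Z_{21}$ are bounded.

Finally, suppose that two admissible matrices $Z,Z'$ differ only in the block $Z_{11}$. For $i\le q$ and $j\le p$,
$$|(Z-Z')_{ij}|=|\langle\eta_i',(Z-Z')\xi_j\rangle|=|\langle u_j,w_i'\rangle|\le c\theta .$$
Fubini's theorem gives the bound. ∎

Choosing a maximal minor of largest modulus, we can write every onto $A$, after permuting its columns, as
$$A=M\,[-Z\ \ I],\qquad M\text{ invertible},\quad Z\in[-1,1]^{m\times\ell}.\tag{4}$$
Then $\mathcal N(A)=L_Z$ and $\operatorname{Range}(A^*)=L_Z^\perp$. A permutation merely replaces $\varphi$ by another convex function, so we may work with (4). A null set of matrices $Z$ gives a null set of matrices $A$.

### 4.1 Metric and topological genericness

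**Theorem 4.3.** *Let $\varphi$ be closed, proper and convex, and let $1\le p\le\ell$ and $1\le q\le m$. The set of onto matrices $A$ such that*
$$\dim X(b,f)\ge p\quad\text{and}\quad\dim Y(b,f)\ge q\quad\text{for some }(b,f)$$
*has $\sigma$-finite $(mn-pq)$-dimensional Hausdorff measure. The set of matrices for which universal uniqueness fails is Lebesgue null and meager.*

*Proof.* Let $A$ be in the first set, written as in (4). Since $A$ is onto, the $s$-components of the solutions form a convex set of dimension at least $q$, parallel to $L_Z^\perp$. Take relative interior points and rescale by an integer. We obtain a point $(x,s)$, a rational $\rho>0$, and subspaces $U\subseteq L_Z$ and $W\subseteq L_Z^\perp$ of dimensions $p$ and $q$, such that
$$G=0\quad\text{on}\quad(x+U\cap\rho\mathbb B)\times(s+W\cap\rho\mathbb B)\subseteq\mathbb B\times\mathbb B.$$
There are countably many choices of the rescaling and of $\rho$. Fix one, and let $\mathcal Z$ be the set of $Z\in[-1,1]^{m\times\ell}$ with this property. Below, $C$ depends only on $n$ and $\rho$.

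Let $0<\delta\le1$ and $\mu=\delta^2$. Given $Z\in\mathcal Z$, take $E\in\mathcal E_\mu$ for the center $(x,s)$. Suppose that $Z'$ is within distance $\delta$ of $Z$. A unit vector of the subspace $\{(\xi,Z'\xi)\mid(\xi,Z\xi)\in U\}$ is within $\delta$ of a vector of $U$ of norm at most $2$. It therefore lies in $CE+\delta\mathbb B$. The corresponding statement holds for $W$. Hence $Z'\in\Omega_{p,q}(S_E,T_E)$, where $S_E$ and $T_E$ have the axis directions of $E$ and semi-axes $C(a_j+\delta)$ and $C(\mu/a_j+\delta)$.

By Lemma 4.1(b), we may take $\theta=C^2\max_j(a_j+\delta)(\mu/a_j+\delta)$, which is $O(\delta)$. Since $2\delta\le a_j+\mu/a_j$,
$$v_k(S_E)\,v_{n-k}(T_E)=C^n\prod_{j\le k}(a_j+\delta)\prod_{j>k}(\mu/a_j+\delta)\le(2C)^nV(E).$$
Lemmas 4.2 and 4.1(c) now show that the $\delta$-neighborhood of $\mathcal Z$ has volume $O(\delta^{pq})$. So $O(\delta^{-(m\ell-pq)})$ balls of radius $\delta$ cover $\mathcal Z$.

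If $M$ is restricted to a bounded set, the corresponding matrices (4) are covered by $O(\delta^{-(mn-pq)})$ balls of radius $\delta$. They form a set of finite $(mn-pq)$-dimensional measure whose closure is null, and which is thus nowhere dense. A countable union gives the first claim. For the second, take $p=q=1$ and add the closed null set of rank deficient matrices. ∎

The codimension $pq$ is attained by the nonnegative orthant. The onto matrices whose first $k=m+p-q$ columns have rank $m-q$ form a manifold of codimension $pq$. For such a matrix, let $b$ be the sum of those columns, and let $f$ have $k$ zeros followed by $n-k$ ones. Then $\dim X(b,f)\ge p$ and $\dim Y(b,f)\ge q$.

### 4.2 An error bound for arbitrary convex functions

**Theorem 4.4.** *Let $\varphi$ be closed, proper and convex. For almost every $A$ and every $R$ there is a constant $C$ with the following property. For all $(b,f)$ and $0<\varepsilon\le1/2$, any two $R$-bounded $\varepsilon$-solutions satisfy*
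$$\|\Delta x\|^{m+1}\,\|\Delta y\|^{\ell+1}\le C\varepsilon\log^4(1/\varepsilon).$$
*In particular, $\min\{\|\Delta x\|,\|\Delta y\|\}\le\big(C\varepsilon\log^4(1/\varepsilon)\big)^{1/(n+2)}$.*

*Proof.* It suffices to treat integers $R$, and so, after rescaling, $R=1$. For $\tau\in(0,1]$ and integers $i,j\ge1$, put
$$r=2^{-i},\qquad r'=2^{-j},\qquad \mu=\mu_{ij}=\tau\,r^{m+1}(r')^{\ell+1}/(ij)^2 .$$
Let $\mathcal Z_{ij}$ be the set of $Z\in[-1,1]^{m\times\ell}$ for which some $\mu$-rectangle in $\mathbb B\times\mathbb B$ has
$$\|u\|\ge2r,\qquad\|w\|\ge2r',\qquad\operatorname{dist}(u,L_Z)\le\mu,\qquad\operatorname{dist}(w,L_Z^\perp)\le\mu .$$
The projections of $u$ on $L_Z$ and of $w$ on $L_Z^\perp$ have norms at least $r$ and $r'$. By Lemma 4.1(a),(b), they lie in $cE$ and $c\mu E^\circ$ for some $E\in\mathcal E_\mu$. Hence $Z\in\Omega_{1,1}(cE/r,\ c\mu E^\circ/r')$, and
$$\operatorname{vol}\mathcal Z_{ij}\le c\sum_{E\in\mathcal E_\mu}\frac{\mu}{rr'}\cdot\frac{V(E)}{r^m(r')^{\ell}}\le\frac{c\,\tau}{(ij)^2}.$$
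The sum over $i,j$ is at most $c\tau$. So for almost every $Z$ there is a $\tau$ such that $Z$ lies in no $\mathcal Z_{ij}$. Fix such $Z$ and $\tau$, and let $A$ be as in (4).

Take two $1$-bounded $\varepsilon$-solutions, and put $u=\Delta x/2$ and $w=\Delta s/2$. By (3) and Lemma 2.1(b), there is a constant $C_A$ such that they span a $C_A\varepsilon$-rectangle, with $u$ and $w$ within $C_A\varepsilon$ of $L_Z$ and $L_Z^\perp$. Let $D=\|u\|^{m+1}\|w\|^{\ell+1}$, and suppose that $D\ge\varepsilon$.

Choose $i,j$ with $2r\le\|u\|<4r$ and $2r'\le\|w\|<4r'$. Then $i,j\le2+\log_2(1/\varepsilon)$. Since $Z\notin\mathcal Z_{ij}$, we have $\mu_{ij}<C_A\varepsilon$. It follows that $D=O(\varepsilon\log^4(1/\varepsilon))$, and this also holds when $D<\varepsilon$. Finally, $\|\Delta y\|=O(\|\Delta s\|+\varepsilon)$ because $A$ is onto. ∎

**Proposition 4.5.** *For all $m,n$ there is a finite convex function $\varphi$ such that, for every onto $A$, there are uniformly bounded pairs of $\varepsilon_k$-solutions for data $(b_k,f_k)$, with $\varepsilon_k\to0$ and*
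$$\min\{\|\Delta x\|,\|\Delta y\|\}\ge\varepsilon_k^{1/(n+2)+o(1)}.$$

*Proof.* Let $W_t=\operatorname{span}\{e_1,\dots,e_{m-1},\ \cos t\,e_m+\sin t\,e_{m+1}\}$. Place disjoint cubes of sides $2^{-k}$, $k\ge1$, in a bounded region. The $k$th cube contains $N_k=2^{n(k^2-k)}$ disjoint open balls of radius $3\rho_k$, where $\rho_k=2^{-k^2}/6$. Assign to the $i$th of them the subspace $W_{i\pi/N_k}$. For a ball with center $a$, radius $3\rho$ and subspace $W$, define
$$g(a+v)=\tfrac12\|a\|^2+\langle a,v\rangle+\rho^2+\rho\operatorname{dist}(v,W).$$
This exceeds $\frac12\|a+v\|^2$ when $\|v\|\le\rho$, and is smaller than it when $\|v\|\ge3\rho$. Let $\varphi$ be the supremum of $\frac12\|\cdot\|^2$ and all these functions. Then $\varphi=g$ on $a+\rho\mathbb B$.

Let $A$ be onto. In the displayed basis, the determinant of $A$ restricted to $W_t$ has the form $\alpha\cos t+\beta\sin t$, so it vanishes for some $t\in[0,\pi]$. This gives unit vectors $u\in\mathcal N(A)\cap W_t$ and $w=A^*\eta\in W_t^\perp$. Put $\rho=\rho_k$ and $\theta=\pi/N_k$. For some ball in the $k$th cube, $u$ is within $\theta$ of $W$ and $w$ is within $\theta$ of $W^\perp$.

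For $\sigma=\pm1$, the triple $(a+\sigma\rho u,\ \sigma\rho\eta,\ -a-\sigma\rho w)$ is feasible for $(b,f)=(Aa,-a)$. Its value of $G$ is $h(\sigma\rho u)-\inf h$, where
$$h(v)=\varphi(a+v)-\tfrac12\|a\|^2-\langle a+\sigma\rho w,v\rangle .$$
Since $u\perp w$, we have $h(\sigma\rho u)\le\rho^2(1+\theta)$. For $\|v\|\le3\rho$, the bound $|\langle w,v\rangle|\le\operatorname{dist}(v,W)+3\rho\theta$ gives $h(v)\ge\rho^2(1-3\theta)$. For $\|v\|\ge3\rho$, we have $h(v)\ge\frac12\|v\|^2-\rho\|v\|\ge\rho^2$.

Both triples are therefore $\varepsilon_k$-solutions with $\varepsilon_k=4\theta\rho^2=\rho_k^{n+2-o(1)}$, whereas $\|\Delta x\|=2\rho_k$ and $\|\Delta y\|=2\|\eta\|\rho_k$. ∎

## 5 Dimension-free exponents for definable programs

In this section, *definable* refers to a fixed o-minimal expansion of the real field. Semialgebraic sets are definable in every such structure. Exponential and power cones are definable in the real exponential field, which is o-minimal [18]. We use the following standard facts [3, Chapters 3, 4 and 6].

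- Sets described by first-order formulas in definable sets are definable, and a definable family of nonempty sets has a definable selection.
- A definable function of one variable is monotone on each of finitely many points and intervals that partition its domain. In a definable family, the number of pieces is uniformly bounded.
- A definable null subset of an affine space has a closure of lower dimension.

### 5.1 The product inequality

Here $A$ need only be generic within a given affine family.

**Theorem 5.1.** *Let $\varphi$ be closed, proper, convex and definable. Let $\mathcal A\subseteq\mathbb R^{m\times n}$ be an affine subspace with direction space $\mathcal B\ne\{0\}$. For every $A\in\mathcal A$ outside a closed definable set of lower dimension, and every $R$, there is a constant $C$ such that*
$$|\langle\Delta y,B\Delta x\rangle|\le C\,\|B\|\sqrt{d_A(z_0,z_1)}\tag{5}$$
*for all nonzero $B\in\mathcal B$ and all $R$-bounded triples $z_0,z_1$.*

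*Proof.* Fix $R$, and fix $B\in\mathcal B$ of operator norm one. Let $\omega(A,\varepsilon)$ be the supremum of $|\langle\Delta y,B\Delta x\rangle|$ over $R$-bounded pairs with $d_A\le\varepsilon$, or zero if there is no such pair. This function is definable and at most $4R^2$. Call $A$ *bad* if $\omega(A,\varepsilon)/\sqrt\varepsilon$ is unbounded on $\varepsilon>0$. By piecewise monotonicity, the ratio then tends to infinity as $\varepsilon\to0$.

Fix a line $A_t=A_0+tB$ in $\mathcal A$. For $0<\varepsilon\le1$ and $\Lambda\ge4R$, let $T(\varepsilon,\Lambda)$ be the set of $t$ for which some $R$-bounded pair satisfies
$$d_{A_t}(z_0,z_1)\le\varepsilon,\qquad|\langle\Delta y,B\Delta x\rangle|\ge\Lambda\sqrt\varepsilon.\tag{6}$$
We show that this set has measure $O(1/\Lambda)$, uniformly in $\varepsilon$.

Select such a pair definably in $(t,\varepsilon,\Lambda)$. Let $x,s$ be the midpoints of $[x_0,x_1]$ and $[s_0,s_1]$, and put $\gamma(t)=(x,s,\Delta x,\Delta y)$. The coordinates of $\gamma$ lie in $[-2R,2R]$. They are all monotone on each of a bounded number of pieces of $T(\varepsilon,\Lambda)$. Hence $\gamma$ meets at most $C_0/\sqrt\varepsilon$ cubes of a grid of half-open cubes of diameter $\sqrt\varepsilon$, with $C_0$ independent of $\varepsilon$ and $\Lambda$.

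Suppose that $\gamma(t)$ and $\gamma(t')$ lie in the same cube, and mark quantities at $t'$ by primes. We have the identity
$$(t'-t)\langle\Delta y',B\Delta x\rangle=\langle\Delta x,A_{t'}^*\Delta y'+\Delta s'\rangle-\langle A_t\Delta x,\Delta y'\rangle-\langle\Delta x,\Delta s'\rangle.\tag{7}$$
By (6), each of $\Delta x,\Delta y,\Delta x',\Delta y'$ has norm at least $2\sqrt\varepsilon$. Thus $\|\Delta x\|\le2\|\Delta x'\|$ and $\|\Delta y'\|\le2\|\Delta y\|$. By the definition of $d_A$, the first two terms on the right of (7) each have modulus at most $2\varepsilon$. Lemma 2.1 bounds the third:
$$|\langle\Delta x,\Delta s'\rangle|\le4\big(2\varepsilon+\|x-x'\|\,\|s-s'\|\big)\le12\varepsilon .$$
On the left of (7), $|\langle\Delta y',B\Delta x\rangle|\ge(\Lambda-2R)\sqrt\varepsilon\ge\Lambda\sqrt\varepsilon/2$. Therefore $|t-t'|\le32\sqrt\varepsilon/\Lambda$. Summing over the cubes, we find that $T(\varepsilon,\Lambda)$ has measure at most $32C_0/\Lambda$.

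If $A_t$ is bad, then $t\in T(\varepsilon,\Lambda)$ for all small $\varepsilon$. By Fatou's lemma, the bad $t$ have measure at most $32C_0/\Lambda$ for every $\Lambda$, and so form a null set. By Fubini's theorem, the bad matrices are null in $\mathcal A$.

Now let $B$ run over a normalized basis of $\mathcal B$. The matrices that are bad for one of these $B$ and some $R$ form a definable set. It is null, because integers $R$ suffice. Its closure has lower dimension, and (5) holds outside it. ∎

Call $\mathcal B$ *nonsingular* if for all nonzero $u$ and $\eta$ there is $B\in\mathcal B$ with $\langle\eta,Bu\rangle\ne0$. The space of all matrices is nonsingular. So is the space of Toeplitz matrices: as $B$ runs over its standard basis, the numbers $\langle\eta,Bu\rangle$ are the coefficients of a product of two nonzero Laurent polynomials.

**Corollary 5.2.** *In Theorem 5.1, suppose that $\mathcal B$ is nonsingular, and let $A$ lie outside the exceptional set. For every $R$ there is a constant $C$, independent of the data, such that the following hold.*

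(a) *Any two $R$-bounded $\varepsilon$-solutions for the same data satisfy*
$$\|\Delta x\|\,\|\Delta y\|\le C\sqrt\varepsilon .$$

(b) *Let $(\bar x,\bar y,\bar s)$ be an $R$-bounded solution for $(b,f)$. Then one of the two bounds*
$$\|x-\bar x\|\le C\varepsilon^{1/4},\qquad\|y-\bar y\|\le C\varepsilon^{1/4}$$
*holds for all sufficiently small $\varepsilon$ and all $R$-bounded $\varepsilon$-solutions for $(b,f)$.*

(c) *Any $R$-bounded solutions for $(b,f)$ and $(b',f')$ satisfy*
$$\min\{\|\Delta x\|,\|\Delta y\|\}\le C\big(\|b-b'\|+\|f-f'\|\big)^{1/3}.$$

*Proof.* By compactness of the unit spheres, (5) gives $\|\Delta x\|\|\Delta y\|\le C_1\sqrt{d_A}$. Together with (3), this proves (a).

For (b), let $r(\varepsilon)$ and $r'(\varepsilon)$ be the suprema of the two errors. If $z_0,z_1$ are $R$-bounded $\varepsilon$-solutions, then $(x_0,y_1,s_1)$ is a $(2+8R)\varepsilon$-solution by Lemma 2.1(b). So (a) gives $r(\varepsilon)r'(\varepsilon)=O(\sqrt\varepsilon)$, with a constant independent of the data. By definability, one of $r\le r'$ and $r'\le r$ holds for all small $\varepsilon$.

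For (c), let $\delta=\|b-b'\|+\|f-f'\|$, and let $\alpha\le\beta$ be the two norms. Then $d_A\le2\beta\delta$, so $\alpha^2\beta^2\le2C_1^2\beta\delta$. Hence $\alpha^3\le2C_1^2\delta$. ∎

Sparse matrices, such as those of networks with gains, satisfy an entrywise version.

**Corollary 5.3.** *Let $\varphi$ be as in Theorem 5.1, and prescribe the entries of $A$ outside a nonempty set $J$ of positions. For almost every choice of the other entries and every $R$, there is $C$ such that any two $R$-bounded $\varepsilon$-solutions for the same data satisfy*
$$|\Delta y_i|\,|\Delta x_j|\le C\sqrt\varepsilon\qquad\text{for all }(i,j)\in J.$$
*In particular, for every $(b,f)$ and every $(i,j)\in J$, all solutions share the value of $x_j$ or all share the value of $y_i$.*

*Proof.* Take $B=e_ie_j^T$ in (5) and use (3). The last statement follows because primal and dual optimal points can be combined freely. ∎

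### 5.2 Sharpness for semidefinite programs

Let $\mathcal S^d$ be the space of symmetric matrices of order $d$ with the trace inner product, and let $\mathcal S^d_+$ be the positive semidefinite cone.

**Proposition 5.4.** *For $K=\mathcal S^3_+$ and $m=3$, there is a nonempty open set of maps $A$ for which neither the exponent $1/4$ nor the exponent $1/3$ in Corollary 5.2 can be increased.*

*Proof.* Put $E_{ii}=e_ie_i^T$ and $E_{ij}=e_ie_j^T+e_je_i^T$ for $i\ne j$. A subspace $L_0$ and its orthogonal complement are spanned by
$$U_1=E_{12},\quad U_2=2E_{22}+E_{13},\quad U_3=E_{11}-E_{33}$$
and
$$W_1=E_{23},\quad W_2=E_{22}-E_{13},\quad W_3=E_{11}+E_{33}.$$
Let $A$ be onto with $L=\mathcal N(A)$ close to $L_0$. Let $U_i(L)$ and $W_i(L)$ be the projections of these matrices on $L$ and $L^\perp$.

We first put $L$ in a normal form. Seek $g=I+N$, with unknown entries $N_{21},N_{31},N_{12},N_{32},N_{23}$ and all other entries of $N$ zero, such that
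$$\langle gE_{12}g^T,W_i(L)\rangle=0\ \ (i=1,2,3),\qquad\langle g^{-T}E_{23}g^{-1},U_i(L)\rangle=0\ \ (i=2,3).$$
At $L=L_0$ and $N=0$ the equations hold, and their linear parts are
$$2N_{31},\qquad2N_{21}-2N_{32},\qquad2N_{12},\qquad-2N_{21}-4N_{32},\qquad2N_{23}.$$
These are independent, so the implicit function theorem gives a solution $g$ near $I$. Then $gE_{12}g^T,U_2(L),U_3(L)$ is a basis of $L$, and $g^{-T}E_{23}g^{-1}$ is orthogonal to all three.

The change of variables $X\mapsto g^{-1}Xg^{-T}$, $S\mapsto g^TSg$ preserves the cone and the pairing, and distorts norms by bounded factors. So we may assume that $E_{12}\in L$ and $E_{23}\in L^\perp$, with $L$ still close to $L_0$. Elimination then gives
$$U=\alpha E_{11}+E_{22}+\gamma E_{13}\in L,\qquad W=\alpha'E_{33}+E_{22}+\gamma'E_{13}\in L^\perp,$$
with $(\alpha,\gamma,\alpha',\gamma')$ close to $(0,\frac12,0,-1)$. For $b=A(E_{11})$ and $f=E_{33}$, the triple $(E_{11},0,E_{33})$ is a solution.

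For small $t>0$, let
$$X=E_{11}+\tfrac t2E_{12}+t^2U+3t^4E_{33},\qquad S=E_{33}+\tfrac t2E_{23}+t^2W+3t^4E_{11},$$
and define $y$ by $A^*y=-\frac t2E_{23}-t^2W$. After congruence by the inverses of $\operatorname{diag}(1,t,t^2)$ and $\operatorname{diag}(t^2,t,1)$, the matrices $X$ and $S$ become
$$\begin{pmatrix}1+\alpha t^2&\frac12&\gamma\\ \frac12&1&0\\ \gamma&0&3\end{pmatrix},\qquad\begin{pmatrix}3&0&\gamma'\\0&1&\frac12\\ \gamma'&\frac12&1+\alpha't^2\end{pmatrix},$$
which are positive definite. Both constraint residuals and $\langle X,S\rangle$ are $O(t^4)$, while $\|X-E_{11}\|$ and $\|y\|$ have order $t$. So the exponent $1/4$ cannot be increased.

Since $\gamma\gamma'<0$, the equation $\gamma'\lambda^2+\lambda+\gamma=0$ has a real root $\lambda\ne0$. With $\tau=\lambda t$, the vectors $v=(1,t,\gamma t^2)$ and $v'=(\gamma'\tau^2,\tau,1)$ are orthogonal. Put
$$X=(1+\alpha t^2)vv^T=E_{11}+tE_{12}+t^2U+O(t^3),$$
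$$S=(1+\alpha'\tau^2)v'v'^T=E_{33}+\tau E_{23}+\tau^2W+O(t^3),$$
and $A^*y=-\tau E_{23}-\tau^2W$. This triple is a solution for data within $O(t^3)$ of $(b,f)$, and both displacements have order $t$. So the exponent $1/3$ cannot be increased. ∎

## 6 Verifying universal uniqueness

For semidefinite programs, universal uniqueness is an algebraic condition, and it gives a product inequality with an explicit constant.

**Theorem 6.1.** *Let $K=\mathcal S^d_+$ and let $A$ be onto. Using Frobenius norms, put*
$$\kappa=\min\{\|UW\|\mid U\in\mathcal N(A),\ W\in\operatorname{Range}(A^*),\ \|U\|=\|W\|=1\}.$$
*Universal uniqueness holds if and only if $\kappa>0$. For any data, any primal feasible $X_0,X_1$ and any dual feasible $S_0,S_1$, with midpoints $X$ and $S$,*
$$\kappa\,\|X_1-X_0\|\,\|S_1-S_0\|\le4\sqrt{\|X\|\,\|S\|\,\langle X,S\rangle}.\tag{8}$$

*Proof.* Let $U=(X_1-X_0)/2$ and $W=(S_1-S_0)/2$. Since $-X\preceq U\preceq X$ and $-S\preceq W\preceq S$, we can write $U=X^{1/2}\Gamma X^{1/2}$ and $W=S^{1/2}\Gamma'S^{1/2}$, where $\Gamma$ and $\Gamma'$ have spectral norm at most one. As $\|X^{1/2}S^{1/2}\|^2=\langle X,S\rangle$, we obtain (8). If $\kappa>0$, applying (8) to solutions gives universal uniqueness.

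Conversely, let $UW=0$ with nonzero $U\in\mathcal N(A)$ and $W\in\operatorname{Range}(A^*)$. Their ranges are orthogonal. Put $X=(U^2)^{1/2}$ and $S=(W^2)^{1/2}$. For $(b,f)=(A(X),S)$, both $X\pm U$ and both $S\pm W$ occur in solutions. ∎

The equation $UW=0$ also underlies the description of nonclosed images of $\mathcal S^d_+$ by Jiang and Sturmfels [8].

Restricting the proof to diagonal matrices gives the criterion for the nonnegative orthant: no nonzero $u\in\mathcal N(A)$ and $w\in\operatorname{Range}(A^*)$ have disjoint supports. This is the familiar condition that every $m\times m$ minor of $A$ be nonzero. Indeed, a singular submatrix supplies such a pair. If there is none, then $u$ has at least $m+1$ nonzero entries and $w$ has at most $m-1$ zeros.

Detecting a zero maximal minor of a rational matrix is NP-hard [10]. Universal uniqueness is therefore coNP-hard to verify even for linear programs, whereas universal duality can be verified by one conic program [15, Theorem 5.3].

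## 7 An application of universal uniqueness

Let $P\subset\mathbb R^\ell$ and $Q\subset\mathbb R^m$ be nonempty compact convex sets. Consider the zero-sum game in which $\xi\in P$ minimizes and $\eta\in Q$ maximizes
$$\pi(\xi,\eta)=\langle\eta,Z\xi\rangle+\langle g,\xi\rangle+\langle h,\eta\rangle .$$
A pair $(\xi,\eta)\in P\times Q$ is an *$\varepsilon$-equilibrium* if $\max_Q\pi(\xi,\cdot)-\min_P\pi(\cdot,\eta)\le\varepsilon$.

**Theorem 7.1.** *For almost every $Z$, and for all $g$ and $h$, at least one player has a unique optimal strategy. If $P$ and $Q$ are definable, then for almost every $Z$ and every $R$ there is $C$ such that, whenever $\|g\|,\|h\|\le R$, any two $\varepsilon$-equilibria satisfy $\|\Delta\xi\|\,\|\Delta\eta\|\le C\sqrt\varepsilon$.*

*Proof.* In (1), take
$$\varphi(\xi,\zeta)=\iota_P(\xi)+\max_{\eta\in Q}\langle\eta,\zeta\rangle,\qquad A=[-Z\ \ I],\qquad b=h,\qquad f=(g,0).$$
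A pair of strategies gives the feasible triple $x=(\xi,Z\xi+h)$, $y=\eta$, $s=(g+Z^T\eta,-\eta)$. For this triple, $G(x,s)=\max_Q\pi(\xi,\cdot)-\min_P\pi(\cdot,\eta)$.

Universal uniqueness is unchanged when $A$ is multiplied on the left by an invertible matrix $M$. The map $(M,Z)\mapsto M[-Z\ \ I]$ is a diffeomorphism onto an open set. Theorem 4.3 and Fubini's theorem therefore give the first claim. For the second, apply Theorem 5.1 to the affine space of matrices $[-Z\ \ I]$, with $B=[\Delta\eta\,\Delta\xi^T\ \ 0]$. ∎

## 8 Conclusions

Universal duality is the homogeneous case of an alternative that holds for all data once the constraint matrix is generic: the primal and dual solutions cannot both be nonunique. On bounded sets the alternative persists for approximate solutions. The optimal exponent is $1/(n+2)$, up to logarithms, for arbitrary convex functions, and $1/4$ for definable ones. This gives a precise meaning, at the level of solutions, to the generic well-posedness suggested in [15].

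We have not estimated the constant in Theorem 5.1. Its typical size for random $A$ and particular cones would determine the accuracy at which the exponent $1/4$ becomes visible in computation.

## A Appendix: Proof of Lemma 4.1

The argument adapts the cap covering idea of [5] and the engulfing property of sections of convex functions (see [7]). We pack primal and dual sections together, using Minty's coordinate $x-s$ [12]. We also use John's theorem [9]: every convex body $\Sigma\subset\mathbb R^n$ with nonempty interior satisfies $a+E\subseteq\Sigma\subseteq a+nE$ for some point $a$ and ellipsoid $E$.

*Truncation.* If $G$ is infinite throughout $\mathbb B\times\mathbb B$, take $\mathcal E_\mu=\{\mathbb B\}$. Otherwise define
$$\tilde\varphi(x)=\sup_{s\in\mathbb B}\{-\langle x,s\rangle-\varphi^*(-s)\}\quad(x\in\mathbb B),\qquad\tilde\varphi(x)=+\infty\quad(x\notin\mathbb B).$$
This convex function is finite and $1$-Lipschitz on $\mathbb B$. On $\mathbb B$ we have both $\tilde\varphi\le\varphi$ and $\tilde\varphi^*\le\varphi^*$. Hence a $\mu$-rectangle in $\mathbb B\times\mathbb B$ for $\varphi$ is also one for $\tilde\varphi$. We replace $\varphi$ by $\tilde\varphi$.

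*Sections.* For $s\in\mathbb B$, the function $G(\cdot,s)$ is $2$-Lipschitz on $\mathbb B$ and vanishes at some $x_s\in\mathbb B$. The set
$$\Sigma_s=\{x\in\mathbb B\mid G(x,s)\le\mu\}$$
thus contains the ball of radius $\mu/4$ centered at $(1-\mu/4)x_s$. Choose a point $o_s$ and an ellipsoid $E_s$ with $o_s+E_s\subseteq\Sigma_s\subseteq o_s+nE_s$. Then
$$\frac{\mu}{4n}\mathbb B\subseteq E_s\subseteq\mathbb B,\tag{A-1}$$
which will give (b).

Let $(x,s;u,w)$ be a $\mu$-rectangle. Since $x\pm u\in\Sigma_s$, we have $u\in nE_s$. For every $e\in E_s$, the quadruple $(o_s,s;e,0)$ is also a $\mu$-rectangle, so Lemma 2.1(a) gives $|\langle e,w\rangle|\le2\mu$. Thus
$$u\in nE_s,\qquad w\in2\mu E_s^\circ.\tag{A-2}$$

*Dual sections.* Put $T_s=\frac{\mu}{2n}E_s^\circ$, so that $T_s\subseteq2\mathbb B$. We claim that
$$G\le3\mu\quad\text{on}\quad\Sigma_s\times(s+T_s).\tag{A-3}$$
Let $w\in T_s$. If $x\in\Sigma_s$, then $x-x_s\in2nE_s$, so $|\langle x-x_s,w\rangle|\le\mu$. If $x\in\mathbb B\setminus\Sigma_s$, convexity places $x_s+\mu(x-x_s)/G(x,s)$ in $\Sigma_s$, so $|\langle x-x_s,w\rangle|\le G(x,s)$. The function $h(x)=G(x,s)+\langle x-x_s,w\rangle$ is therefore at least $-\mu$ everywhere and at most $2\mu$ on $\Sigma_s$. Since $G(\cdot,s+w)=h-\inf h$, (A-3) follows.

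*Engulfing.* Define
$$P_s=(o_s+\tfrac12E_s)-(s+\tfrac12T_s)\subseteq3\mathbb B .$$
Suppose that $P_s$ meets $P_{s'}$. Then $x-\sigma=x'-\sigma'$ for some
$$x\in o_s+\tfrac12E_s,\quad\sigma\in s+\tfrac12T_s,\quad x'\in o_{s'}+\tfrac12E_{s'},\quad\sigma'\in s'+\tfrac12T_{s'}.$$
In particular, $\langle x-x',\sigma-\sigma'\rangle=\|x-x'\|^2\ge0$. For $e\in\frac12E_s$ and $w'\in\frac12T_{s'}$, both $(x,\sigma;e,0)$ and $(x',\sigma';0,w')$ are $3\mu$-rectangles by (A-3). Lemma 2.1(a) gives $|\langle e,w'\rangle|\le6\mu$. By the bipolar theorem and symmetry,
$$E_s\subseteq48n\,E_{s'},\qquad E_{s'}\subseteq48n\,E_s.\tag{A-4}$$

*Packing.* The set $P_s$ contains a translate of the ellipsoid with semi-axes $\frac12a_j+\frac{\mu}{4na_j}$, where $a_j=a_j(E_s)$. Hence
$$\operatorname{vol}P_s\ge V(E_s)/c\ge\mu^{n/2}/c.$$
So there is a finite maximal family of pairwise disjoint sets $P_s$. Let $\mathcal E_\mu$ consist of the corresponding ellipsoids. These sets lie in $3\mathbb B$, which proves (c). Every $P_s$ meets a member of the family, so (A-2) and (A-4) prove (a). Finally, (A-1) gives (b). ∎
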